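# On the Best Proxy Function for Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholding pursuit (HTP) need not be run on the loss of interest: any proxy function that leads it to the right support will do. We ask how much this freedom is worth. For a loss with restricted condition number $\kappa$, existing guarantees let HTP keep $k=\mathcal O(\kappa^2s)$ coordinates in order to compete with an $s$-sparse signal. We construct an explicit differentiable proxy with which the unmodified algorithm needs only $k>\kappa s$. From any initial point, it cannot terminate until its support fits the loss as well as an *arbitrary* $s$-sparse signal, up to accuracy $\epsilon$. For $k\ge1.01\kappa s$, this takes $\mathcal O(\kappa\log(1/\epsilon))$ iterations. The threshold $\kappa s$ is optimal, including its constant, among all penalized proxies and all step sizes. For support recovery, it is optimal up to an asymptotic factor of four. In contrast, adding a fixed ridge or other separable convex penalty to the loss leaves the requirement at $\Omega(\kappa^2s)$.

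## 1. Introduction

Sparse estimation often involves correlated features, for which the restricted isometry property (RIP) fails. The usual remedy for a greedy method is to keep more coordinates than the signal has. The number of coordinates kept determines the size of the subproblems and the sample size needed to control them, so it has been studied closely (Zhang, 2011; Jain et al., 2014; Liu & Barber, 2020; Axiotis & Sviridenko, 2020; 2022).

We consider hard thresholding pursuit (Foucart, 2011). Given a function $F$, a step size $\eta>0$ and a sparsity $k$, it repeats

$$
\begin{aligned}
&\text{(HTP1)}\quad \boldsymbol b^{t+1}=\boldsymbol x^t-\eta\nabla F(\boldsymbol x^t),\\
&\text{(HTP2)}\quad S^{t+1}=\operatorname{supp}(\boldsymbol b^{t+1},k),\\
&\text{(HTP3)}\quad \boldsymbol x^{t+1}\in\mathop{\arg\min}_{\operatorname{supp}(\boldsymbol x)\subset S^{t+1}}F(\boldsymbol x),
\end{aligned}
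$$

and terminates when $S^{t+1}=S^t$ for some $t\ge1$.

Bouchot et al. (2016) bounded the number of iterations under RIP. Shen & Li (2017) dropped that assumption. They showed that with $k=s$, HTP either recovers the support of a sufficiently strong signal or terminates early. To guarantee recovery for large $\kappa$, they took $k>8\kappa^2s$. They also observed that $F$ acts only as a *proxy*, and that one may, for example, add a ridge penalty to the loss.

Their observation says that many proxies are admissible. It leaves open whether one can do better than the loss itself. We therefore ask:

> *If the proxy is chosen as well as possible, how many coordinates must HTP keep to rule out early termination?*

Some restriction on the proxy is needed, since the squared distance to the unknown signal would be a perfect one. We allow increasing transformations of the loss, combined with arbitrary sign-invariant penalties that are smallest at the origin.

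### 1.1. Contribution

For matching the loss of an arbitrary $s$-sparse signal, the answer is $\kappa s$. An explicit *root proxy* succeeds for every $k>\kappa s$, even with inexact solutions in (HTP3). For every $k<\kappa s$, one least-squares problem defeats all penalized proxies. To our knowledge, the smallest sparsity previously guaranteed in terms of $\kappa$ was $(2\kappa-1)s$, which Liu & Barber (2020) obtained by optimizing the thresholding operator.

For support recovery, the root proxy retains the $\mathcal O(s\kappa\log\kappa)$ iteration bound of Shen & Li (2017). It lowers their sparsity from $8\kappa^2s$ to $2\kappa s$ and removes a factor $\sqrt\kappa$ from their signal strength condition. No penalized proxy guarantees recovery when $k<(\kappa-2)s/4$, even without noise.

Finally, we show that a separable convex or Lipschitz penalty alone cannot give this improvement.

### 1.2. Notation

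Vectors are bold, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{supp}(\boldsymbol v,k)$ for the indices of the $k$ entries of largest magnitude, with ties broken arbitrarily. The restriction of $\boldsymbol v$ to a set $T$ is $\boldsymbol v_T$, the indicator vector of $T$ is $\boldsymbol 1_T$, and $u_+=\max\{u,0\}$.

The loss is $f:\mathbb R^d\to\mathbb R$ and the proxy is $F$. The target $\bar{\boldsymbol x}$ is $s$-sparse, with support $S$ and smallest nonzero magnitude $\bar x_{\min}$. We write $\nu=\|\nabla_{k+s}f(\bar{\boldsymbol x})\|$ for the norm of the $k+s$ largest entries of $\nabla f(\bar{\boldsymbol x})$. Throughout, $s\le k\le d$.

### 1.3. Roadmap

Section 2 defines the root proxy and states its basic properties. Section 3 contains the upper and lower bounds, and Section 4 applies them to linear regression. Section 5 explains the argument, and Section 6 concludes. Complete proofs are in the appendix.

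## 2. Problem Setup and Preliminary Results

**Definition 1.** For differentiable $f$, let $D_f(\boldsymbol x,\boldsymbol x')=f(\boldsymbol x)-f(\boldsymbol x')-\langle\nabla f(\boldsymbol x'),\boldsymbol x-\boldsymbol x'\rangle$. We call $f$ *$m$-restricted strongly convex* at level $K$ if $D_f(\boldsymbol x,\boldsymbol x')\ge\frac m2\|\boldsymbol x-\boldsymbol x'\|^2$ whenever $\boldsymbol x-\boldsymbol x'$ is $K$-sparse. We call it *$M$-restricted smooth* at level $K$ if $D_f(\boldsymbol x,\boldsymbol x')\le\frac M2\|\boldsymbol x-\boldsymbol x'\|^2$ for the same pairs.

We place the assumptions of Shen & Li (2017) on the loss, with $0<m\le M$ and $\kappa=M/m$:

$(A1)$ $f$ is $m$-restricted strongly convex at level $k+s$;

$(A2)$ $f$ is $M$-restricted smooth at level $2k$.

**Definition 2.** A *penalized proxy* of $f$ is a function $F(\boldsymbol x)=\Phi(f(\boldsymbol x),\boldsymbol x)$, where $\Phi(u,\boldsymbol x)$ is differentiable, is even in each $x_i$, and satisfies $\partial\Phi/\partial u>0$ and $\Phi(u,\boldsymbol x)\ge\Phi(u,\boldsymbol 0)$.

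This class contains $f$ and $f+\alpha\|\boldsymbol x\|^2$ for $\alpha\ge0$. It also allows nonconvex and nonseparable penalties.

Fix an accuracy $\epsilon>0$ and a level $\tau\ge f(\bar{\boldsymbol x})$. For noiseless least squares, one takes $\tau=0$. Section 3 explains how to find $\tau$ in general. We call an index set $T$ *good* if

$$\min_{\operatorname{supp}(\boldsymbol z)\subset T}f(\boldsymbol z)\le\tau+\epsilon,$$

and *bad* otherwise. The minimizer is called the *refit* on $T$.

**The root proxy.** Suppose that $k>\kappa s$, and put

$$\omega=1-\frac{\kappa s}{k},\qquad\gamma=\frac{\omega}{20},\qquad a=\sqrt{\frac ms},\qquad\sigma=\sqrt{2\epsilon},$$

$$\eta=\frac{\gamma^2\sigma}{2M},\qquad\lambda=(1-4\gamma)a,\qquad\mu=(1-3\gamma)a\eta.\tag{1}$$

Define

$$F(\boldsymbol x)=\varphi\big(f(\boldsymbol x)-\tau\big)+\lambda\sum_{i=1}^dh(x_i),\tag{2}$$

where

$$\varphi(u)=\begin{cases}\sqrt{2u},&u\ge\epsilon,\\(u+\epsilon)/\sigma,&u<\epsilon,\end{cases}\qquad h(u)=\begin{cases}u^2/(2\mu),&|u|\le\mu,\\|u|-\mu/2,&|u|>\mu.\end{cases}$$

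This is a penalized proxy. Since $\varphi$ is concave and $0<\varphi'\le1/\sigma$, the function $F$ is restricted smooth at level $2k$ with constant $M_F=M/\sigma+\lambda/\mu$. Moreover,

$$\eta M_F=\frac{\gamma^2}2+\frac{1-4\gamma}{1-3\gamma}<1,\tag{3}$$

so the step size obeys the usual rule.

For least squares with $\tau=0$, (2) is a smoothed square-root Lasso objective (Belloni et al., 2011; Sun & Zhang, 2012). The smoothing of the root is that of Ndiaye et al. (2017). Subtracting $\tau$ inside the root is what allows an arbitrary target.

If $\boldsymbol x$ is supported on a bad set, then $f(\boldsymbol x)>\tau+\epsilon$, and we write

$$\rho=\sqrt{2(f(\boldsymbol x)-\tau)}>\sigma,\qquad\boldsymbol g=\nabla f(\boldsymbol x)/\rho.\tag{4}$$

In this case $\nabla_iF(\boldsymbol x)=g_i+\lambda h'(x_i)$.

**The subproblem.** For least squares, (HTP3) is convex on every bad set. Indeed, there $\rho$ has the form $(\|\boldsymbol A(\boldsymbol x-\boldsymbol z)\|^2+C)^{1/2}$, where $\boldsymbol A$ is the design, $\boldsymbol z$ is the refit and $C>0$.

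For other losses, the subproblem need not be convex, but we do not need its global minimum. Define a warm start by $\boldsymbol w^1=\boldsymbol 0$ and, when $S^t$ is bad, by

$$w^{t+1}_j=\begin{cases}x^t_j,&j\in S^{t+1}\cap S^t,\\\arg\min_u\big\{g_ju+\frac{M}{2\rho}u^2+\lambda h(u)\big\},&j\in S^{t+1}\setminus S^t,\\0,&j\notin S^{t+1}.\end{cases}$$

Here $\rho$ and $\boldsymbol g$ are evaluated at $\boldsymbol x^t$. Until a good set appears, we require only

$$\operatorname{supp}(\boldsymbol x^t)\subset S^t,\qquad\|\nabla_{S^t}F(\boldsymbol x^t)\|\le\gamma a,\qquad F(\boldsymbol x^t)\le F(\boldsymbol w^t).\tag{5}$$

Exact solutions satisfy (5). So does gradient descent on $S^t$, started at $\boldsymbol w^t$ with step size $1/M_F$, after finitely many steps. This holds because $F$ is bounded below on that subspace.

The first lemma says that the normalized gradient is small on a bad support and large on the target support.

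**Lemma 1.** *Assume (A1), (A2) and (5), and suppose that $S^t$ is bad. Evaluate (4) at $\boldsymbol x^t$, and set*

$$Y=\|\boldsymbol g_S\|+\|\nabla_{S^t}F(\boldsymbol x^t)\|,\qquad\bar c=\lambda\sum_ih(\bar x_i).$$

*Then*

$$\|\boldsymbol g_{S^t}\|^2<M,\qquad Y^2\ge m,\qquad|F(\boldsymbol x^t)-\bar c|\le5\rho Y^2/m.$$

These bounds force HTP to leave every bad support.

**Proposition 2.** *Under the conditions of Lemma 1, $S^{t+1}\ne S^t$ and*

$$F(\boldsymbol x^t)-F(\boldsymbol w^{t+1})\ge\frac{\max\{\sigma,\ |F(\boldsymbol x^t)-\bar c|\}}{5\Lambda},\qquad\Lambda=\frac{1600}{\omega^2}\max\Big\{\kappa,\frac2\omega\Big\}.$$

## 3. Main Results

We first give the guarantees for the root proxy, and then the limits of other proxies.

**Theorem 3.** *Assume (A1), (A2) and $k>\kappa s$. Let $\bar{\boldsymbol x}$ be any $s$-sparse vector with $f(\bar{\boldsymbol x})\le\tau$. Run HTP on (2) with the parameters (1), from any initial point and with any solver satisfying (5). Then HTP reaches a good support within*

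$$t_{\max}=1+6\Lambda\Big(4+\log_2\frac\Delta\epsilon\Big),\qquad\Delta=\max\{f(\boldsymbol 0)-\tau,\ \epsilon\},$$

*iterations, and does not terminate before doing so.*

**Iteration complexity.** If $k\ge(1+c)\kappa s$ for a constant $c>0$, then $t_{\max}=\mathcal O(\kappa\log(2\Delta/\epsilon))$. Apart from $\kappa$ and $\Delta$, this involves neither $s$ nor $d$. The small step size does not slow the outer iteration, because it only serves to rank coordinates and $\mu$ shrinks with it.

**Conditions.** The theorem assumes nothing about the magnitude or optimality of $\bar{\boldsymbol x}$. The level $\tau$ can be found by bisection, as in Axiotis & Sviridenko (2020).

To do so, let $f_s$ be the smallest loss of an $s$-sparse vector. Start from an interval $[\ell,f(\boldsymbol 0)]$ with $\ell\le f_s$, and run HTP with $\tau$ at the midpoint. If it finds a good support within $t_{\max}$ iterations, keep the lower half. Otherwise, Theorem 3 certifies that $\tau<f_s$, so keep the upper half. Once the interval has length at most $\epsilon$, the best of $\boldsymbol 0$ and the refits found has loss at most $f_s+2\epsilon$.

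Under a signal strength condition, good supports identify the signal.

**Theorem 4.** *In the setting of Theorem 3, suppose that*

$$\bar x_{\min}\ge\frac{20\nu}{m},\qquad\tau-f(\bar{\boldsymbol x})\le\epsilon\le\frac{m\bar x_{\min}^2}{100}.\tag{6}$$

*Then a set of size $k$ is good if and only if it contains $S$, and the refit $\boldsymbol z$ on such a set satisfies $\operatorname{supp}(\boldsymbol z,|S|)=S$. If also $k\ge2\kappa s$ and (HTP3) is solved exactly, then $S\subset S^t$ for some*

$$t=\mathcal O\big(\kappa\min\{\log(2\Delta/\epsilon),\ s\log(2\kappa)\}\big).$$

The next theorem shows that the sparsity in Theorem 3 cannot be reduced.

**Theorem 5.** *Fix $0<m\le M$, $s\le k$ and $\epsilon>0$. In each case below, there is a least-squares loss satisfying (A1) and (A2), and an $s$-sparse target, with the following property. For every penalized proxy and every step size, HTP with exact solutions started at $\boldsymbol 0$ has $S^t\cap S=\emptyset$ for all $t\ge1$.*

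*(a) If $k<\kappa s$, the instance can be chosen so that every refit has loss greater than $f(\bar{\boldsymbol x})+\epsilon$.*

*(b) If $k<(\kappa-2)s/4$, the instance can be chosen noiseless, so that $f(\bar{\boldsymbol x})=0$ and $\nu=0$.*

The proxy and step size here may be chosen with full knowledge of the instance, and may change at every iteration. Part (b) shows that when $k=s$ and $\kappa>6$, no penalized proxy can remove the early termination alternative from Theorem 6 of Shen & Li (2017).

Our last result explains why (2) transforms the loss as well as penalizing it.

**Theorem 6.** *Let $r:\mathbb R\to\mathbb R$ be even, differentiable, and either convex or Lipschitz. Let $0<\eta\le1/M$ and $2\le s\le k<(\kappa-1)^2s/4$. There is a noiseless least-squares problem, with Hessian spectrum in $[m,M]$ and $\bar x_{\min}\ge1$, for which HTP on*

$$F(\boldsymbol x)=f(\boldsymbol x)+\sum_ir(x_i)$$

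*has a fixed support containing at most one index of $S$.*

The theorem covers ridge, smoothed Lasso and smoothed elastic net penalties. The penalty is fixed before the instance is chosen. On the same terms, one root proxy, with $\tau=0$ and $\epsilon=m/100$, succeeds on all these instances once $k>\kappa s$.

*Table 1.* **Sparsity sufficient to compete with an $s$-sparse signal without RIP.**

| Result | Method | Sparsity |
|---|---|---|
| Jain et al. (2014) | hard thresholding on $f$ | $\mathcal O(\kappa^2s)$ |
| Shen & Li (2017, Theorem 8) | HTP on $f$ | $k>(8\kappa^2+2)s$ |
| Liu & Barber (2020) | best thresholding operator | $k>(2\kappa-1)s$ |
| Axiotis & Sviridenko (2020) | randomized adaptive ridge | $k\ge(12\tilde\kappa+6)s$ |
| Axiotis & Sviridenko (2022) | deterministic adaptive ridge | $\mathcal O(\kappa s)$ |
| **Theorem 3** | HTP on the root proxy | $k>\kappa s$ |

**Comparison to prior work.** Sparsity linear in $\kappa$ was already attainable by other algorithms. Liu & Barber (2020) change the thresholding operator. They show that $2\kappa-1$ is the best factor that any operator achieves with gradient steps of size $1/M$. Axiotis & Sviridenko (2020; 2022) update regularization weights during the run. Xiao & Zhang (2013) keep proximal gradient iterates sparse by gradually lowering an $\ell_1$ penalty. Theorem 3 leaves HTP unchanged, uses one proxy for a given level, and attains the optimal constant.

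Several ingredients of our proofs are known. Counting active coordinates through the optimality conditions is standard for the Lasso (Bickel et al., 2009). Comparing entering and leaving coordinates follows Jain et al. (2011). Grouping signal entries by magnitude follows Zhang (2011), Bouchot et al. (2016) and Shen & Li (2017).

Obstructions of order $\kappa s$ for specific algorithms appear in Foster et al. (2015) and Axiotis & Sviridenko (2020). Lin et al. (2026) study this barrier for general efficient algorithms. The matrix in Theorem 5(b) is of the type used against $\ell_1$ minimization by Davies & Gribonval (2009) and Cai & Zhang (2014). We show that it defeats every penalized proxy.

**Weakness.** The root proxy uses $m$, $M$ and a level $\tau$. The bound of Axiotis & Sviridenko (2020) involves a quantity $\tilde\kappa\le\kappa$ that measures smoothness only at level two, so it can be smaller than ours on particular instances. Our lower bounds do not cover proxies outside Definition 2, such as those that precondition the residual. Finally, for support recovery we determine the optimal sparsity only up to an asymptotic factor of four.

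## 4. Statistical Results

Consider $\boldsymbol y=\boldsymbol A\bar{\boldsymbol x}+\boldsymbol\xi$ and $f(\boldsymbol x)=\|\boldsymbol y-\boldsymbol A\boldsymbol x\|^2/(2N)$. Suppose that the $N$ rows of $\boldsymbol A$ are independent $\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$ vectors, and that $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,\sigma_0^2\boldsymbol I)$ is independent of $\boldsymbol A$. Let the spectrum of $\boldsymbol\Sigma$ lie in $[m_0,M_0]$. Put $\kappa_0=M_0/m_0$ and $k=\lceil3\kappa_0s\rceil$.

The singular values of a standard Gaussian $N\times p$ matrix lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2010, Corollary 5.35). Take $N\ge Ck\log d$ for a large absolute constant $C$. A union bound over supports gives (A1) and (A2), with $m=0.8m_0$ and $M=1.2M_0$, with probability $1-\mathcal O(1/d)$. In particular, $k\ge2\kappa s$.

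Given such a design, each entry of $\nabla f(\bar{\boldsymbol x})$ is a centered Gaussian with variance at most $\sigma_0^2M/N$. Hence $\nu^2\le4\sigma_0^2M(k+s)N^{-1}\log d$ with probability at least $1-2/d$. The signal strength condition in (6) therefore holds once

$$N\ge C'\kappa_0s\log d\,\Big(1+\frac{\kappa_0\sigma_0^2}{m_0\bar x_{\min}^2}\Big).$$

The same calculation for Theorem 8 of Shen & Li (2017) has $\kappa_0^2$ in place of both occurrences of $\kappa_0$.

## 5. Proof Sketch

Ignore the smoothing and the optimization error. Let $\boldsymbol x$ minimize the root proxy on a bad set $T$.

A gradient step within $T$ cannot bring the loss down to $\tau$. By smoothness, this gives $\|\boldsymbol g_T\|^2<M$. Every nonzero coordinate of $\boldsymbol x$ has $|g_i|=\lambda$. Thus, if $\lambda^2\ge M/k$, some position of $T$ is vacant.

Moving to $\bar{\boldsymbol x}$ does bring the loss down to $\tau$. By strong convexity, this gives $\|\boldsymbol g_S\|^2\ge m$. Thus, if $\lambda^2<m/s$, some $j\in S$ has $|g_j|>\lambda$. This index lies outside $T$, and admitting it lowers the proxy.

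Both requirements on $\lambda$ can be met exactly when

$$\frac Mk<\frac ms,$$

that is, when $k>\kappa s$. The square root makes both bounds independent of the current loss, so one value of $\lambda$ works throughout the run. The Huber function $h$ makes (HTP2) treat nearly zero coordinates as vacant.

## 6. Conclusion and Future Work

Choosing the proxy lowers the sparsity that HTP needs from quadratic to linear in the condition number. For matching the loss of an arbitrary sparse signal, the threshold among penalized proxies is exactly $\kappa s$. For support recovery, the best leading constant lies between $1/4$ and $1$, and its value remains open. It would also be interesting to obtain the constant $1$ with smoothness assumed only at level two.

## References

Axiotis, K. and Sviridenko, M. Sparse convex optimization via adaptively regularized hard thresholding. In *ICML*, 2020. arXiv:2006.14571.

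Axiotis, K. and Sviridenko, M. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *ICML*, 2022.

Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4), 2011.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37(4), 2009.

Bouchot, J.-L., Foucart, S., and Hitczenko, P. Hard thresholding pursuit algorithms: Number of iterations. *Applied and Computational Harmonic Analysis*, 41(2), 2016.

Cai, T. T. and Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Information Theory*, 60(1), 2014.

Davies, M. E. and Gribonval, R. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Information Theory*, 55(5), 2009.

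Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. In *COLT*, 2015.

Foucart, S. Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6), 2011.

Jain, P., Tewari, A., and Dhillon, I. S. Orthogonal matching pursuit with replacement. In *NIPS*, 2011.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

Lin, H., Mirrokni, V., and Woodruff, D. P. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Liu, H. and Barber, R. F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4), 2020.

Ndiaye, E., Fercoq, O., Gramfort, A., Leclère, V., and Salmon, J. Efficient smoothed concomitant Lasso estimation for high dimensional regression. *Journal of Physics: Conference Series*, 904, 2017.

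Shen, J. and Li, P. On the iteration complexity of support recovery via hard thresholding pursuit. In *ICML*, 2017.

Sun, T. and Zhang, C.-H. Scaled sparse linear regression. *Biometrika*, 99(4), 2012.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

Xiao, L. and Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, 23(2), 2013.

Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Information Theory*, 57(9), 2011.

## A. Proofs for Section 2

Write $T=S^t$, $\boldsymbol x=\boldsymbol x^t$ and $\boldsymbol e=\nabla_TF(\boldsymbol x)$. Then $\|\boldsymbol e\|\le\gamma a$ and

$$g_i=e_i-\lambda h'(x_i)\qquad(i\in T).\tag{7}$$

We use the following elementary properties of $h$:

$$|h'(u)|\le1,\qquad0\le h(u)\le\min\Big\{|u|,\frac{u^2}{2\mu}\Big\},\qquad0\le uh'(u)-h(u)\le\frac{u^2}{2\mu}.\tag{8}$$

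### A.1. Proof of Lemma 1

The point $\boldsymbol x-\nabla_Tf(\boldsymbol x)/M$ is supported on the bad set $T$, so its loss exceeds $\tau=f(\boldsymbol x)-\rho^2/2$. By (A2), its loss is at most $f(\boldsymbol x)-\rho^2\|\boldsymbol g_T\|^2/(2M)$. Hence $\|\boldsymbol g_T\|^2<M$.

Let $\boldsymbol v=\bar{\boldsymbol x}-\boldsymbol x$, which is $(k+s)$-sparse. By (A1),

$$\tau\ge f(\bar{\boldsymbol x})\ge f(\boldsymbol x)+\rho\langle\boldsymbol g,\boldsymbol v\rangle+\frac m2\|\boldsymbol v\|^2.$$

For $i\in T\setminus S$, (7) and (8) give $-g_iv_i=g_ix_i\le e_ix_i-\lambda h(x_i)$. Dividing the display by $\rho$ and applying Cauchy–Schwarz, we obtain

$$\frac\rho2+\frac{m}{2\rho}\|\boldsymbol v\|^2+\lambda\sum_{i\notin S}h(x_i)\le Y\|\boldsymbol v\|.\tag{9}$$

The left side is positive, so $\boldsymbol v\ne\boldsymbol 0$. Its first two terms sum to at least $\sqrt m\|\boldsymbol v\|$. Hence $Y\ge\sqrt m$.

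Inequality (9) also gives $\|\boldsymbol v\|\le2\rho Y/m$. Since $h$ is 1-Lipschitz and $\lambda\sqrt s\le\sqrt m\le Y$,

$$|F(\boldsymbol x)-\bar c|\le\rho+\lambda\sum_{i\notin S}h(x_i)+\lambda\sqrt s\|\boldsymbol v\|\le\rho+2Y\|\boldsymbol v\|\le\frac{5\rho Y^2}{m}.\qquad\blacksquare$$

### A.2. Proof of Proposition 2

Write $\boldsymbol b=\boldsymbol b^{t+1}$ and $\boldsymbol w=\boldsymbol w^{t+1}$. Then $b_i=x_i-\eta e_i$ on $T$, and $b_j=-\eta g_j$ outside $T$. Let $J=S^{t+1}\setminus T$ and $D=T\setminus S^{t+1}$, so that $|J|=|D|$. Put

$$\theta=(1-2\gamma)a,\qquad p_j=(|g_j|-\theta)_+.$$

By (7), $|g_i|\le\lambda+\gamma a<\theta$ on $T$. Thus $\boldsymbol p_T=\boldsymbol 0$.

**Step 1: many positions are vacant.** Call $i\in T$ *vacant* if $|x_i|<\mu$. A vacant index satisfies $|b_i|<\mu+\eta\gamma a=\eta\theta$.

Every other index of $T$ has $|h'(x_i)|=1$, and hence $|g_i|\ge(1-5\gamma)a$. By Lemma 1, the number of such indices is less than

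$$\frac{\kappa s}{(1-5\gamma)^2}\le\frac{k(1-\omega)}{1-\omega/2}\le k\Big(1-\frac\omega2\Big).$$

So more than $k\omega/2$ indices are vacant.

**Step 2: the entering indices have large gradients.** The triangle inequality, together with $a\le\sqrt m\le Y$, gives

$$\|\boldsymbol p_S\|\ge\|\boldsymbol g_S\|-\theta\sqrt s\ge Y-\gamma\sqrt m-(1-2\gamma)\sqrt m\ge\gamma Y.$$

If $J$ contains every $j\in S$ with $p_j>0$, then $\|\boldsymbol p_J\|\ge\|\boldsymbol p_S\|$.

Otherwise, (HTP2) rejects an index with $|b_j|>\eta\theta$. It must then reject every vacant index, so $|J|=|D|>k\omega/2$. The set $J$ indexes $|J|$ largest entries of $\boldsymbol p$, and therefore $\|\boldsymbol p_J\|^2\ge\min\{1,|J|/s\}\|\boldsymbol p_S\|^2$.

Since $k>\kappa s$, in both cases

$$\|\boldsymbol p_J\|^2\ge\min\{1,\kappa\omega/2\}\,\gamma^2Y^2.\tag{10}$$

In particular $J\ne\emptyset$, so $S^{t+1}\ne S^t$.

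**Step 3: the exchange lowers the proxy.** Let $\psi_j(u)=g_ju+\frac{M}{2\rho}u^2+\lambda h(u)$. The vector $\boldsymbol w-\boldsymbol x$ is supported on $J\cup D$. Concavity of $\varphi$ and (A2) give

$$F(\boldsymbol w)-F(\boldsymbol x)\le\sum_{j\in J}\psi_j(w_j)+\sum_{i\in D}\Big(-g_ix_i+\frac M{2\rho}x_i^2-\lambda h(x_i)\Big).$$

By (7), (8) and (3), each term of the second sum is at most

$$-e_ix_i+\frac{M_F}2x_i^2\le\frac{(x_i-\eta e_i)^2}{2\eta}=\frac{b_i^2}{2\eta}.$$

The selection rule gives $\|\boldsymbol b_D\|\le\|\boldsymbol b_J\|=\eta\|\boldsymbol g_J\|$. Hence

$$F(\boldsymbol x)-F(\boldsymbol w)\ge\sum_{j\in J}\Big(-\psi_j(w_j)-\frac\eta2g_j^2\Big).\tag{11}$$

Since $w_j$ minimizes $\psi_j$, the two upper bounds on $h$ in (8) imply

$$-\psi_j(w_j)\ge\max\Big\{\frac{g_j^2}{2M_F},\ \frac{\rho}{2M}(|g_j|-\lambda)_+^2\Big\}.$$

The first bound and (3) show that every term of (11) is nonnegative. If $p_j>0$, then $|g_j|-\lambda\ge2\gamma|g_j|$, so

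$$\frac\eta2g_j^2=\frac{\gamma^2\sigma g_j^2}{4M}\le\frac{\rho}{16M}(|g_j|-\lambda)^2.$$

As $\lambda<\theta$, the $j$th term of (11) is at least $\rho p_j^2/(4M)$ in all cases. Combining this with (10),

$$F(\boldsymbol x)-F(\boldsymbol w)\ge\frac{\rho}{4M}\|\boldsymbol p_J\|^2\ge\frac1\Lambda\cdot\frac{\rho Y^2}m.$$

By Lemma 1, $\rho Y^2/m$ is at least $\sigma$ and at least $|F(\boldsymbol x)-\bar c|/5$. $\blacksquare$

## B. Proofs of the Upper Bounds

### B.1. Proof of Theorem 3

Proposition 2 excludes termination at a bad support. Suppose that $S^1,\dots,S^n$ are bad, with $n\ge1$, and write $F_t=F(\boldsymbol x^t)$. Then $f(\boldsymbol 0)>\tau+\epsilon$, so $F(\boldsymbol 0)=\sqrt{2\Delta}$. By (5) and Proposition 2,

$$\sqrt{2\Delta}\ge F_1>\dots>F_n>0.$$

Let $c$ be the point of $[0,\sqrt{2\Delta}]$ nearest to $\bar c$. Then $|F_t-c|\le|F_t-\bar c|$, so

$$F_t-F_{t+1}\ge\frac{\max\{\sigma,|F_t-c|\}}{5\Lambda}\qquad(t<n).$$

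At most $10\Lambda+1$ of the values $F_t$ lie within $\sigma$ of $c$. For each integer $j\ge0$ and each side of $c$, at most $5\Lambda+1$ values lie at a distance in $(2^j\sigma,2^{j+1}\sigma]$.

All distances are at most $\sqrt{2\Delta}$, so only $j<L:=\lceil\frac12\log_2(\Delta/\epsilon)\rceil$ can occur. Therefore

$$n\le(10\Lambda+2)(L+1)\le6\Lambda\big(4+\log_2(\Delta/\epsilon)\big).\qquad\blacksquare$$

### B.2. Proof of Theorem 4

For every $k$-sparse $\boldsymbol z$, (A1) gives

$$f(\boldsymbol z)-f(\bar{\boldsymbol x})\ge\frac m2\|\boldsymbol z-\bar{\boldsymbol x}\|^2-\nu\|\boldsymbol z-\bar{\boldsymbol x}\|.\tag{12}$$

If $\|\boldsymbol z-\bar{\boldsymbol x}\|\ge\bar x_{\min}/2$, then by (6) the right side is at least $m\bar x_{\min}^2/10>2\epsilon$. The refit on a good set has loss at most $f(\bar{\boldsymbol x})+2\epsilon$, so its distance from $\bar{\boldsymbol x}$ is less than $\bar x_{\min}/2$. Its entries therefore exceed $\bar x_{\min}/2$ in magnitude exactly on $S$. Conversely, every set containing $S$ is good. This proves the first claim.

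Now let $k\ge2\kappa s$. Then $\omega\ge1/2$, $\Lambda=\mathcal O(\kappa)$ and $\lambda\sqrt s\le0.9\sqrt m$. Theorem 3 gives the logarithmic bound, so it remains to prove the bound in terms of $s$.

Suppose that $S^1,\dots,S^n$ are bad. For $t\le n$, let

$$U=S\setminus S^t\ne\emptyset,\qquad\boldsymbol v=\bar{\boldsymbol x}-\boldsymbol x^t,\qquad\Gamma_t=F(\boldsymbol x^t)-\bar c.$$

Since $\|\boldsymbol v\|\ge\|\bar{\boldsymbol x}_U\|\ge\bar x_{\min}$, (6) and (12) give $\rho^2\ge0.88m\|\boldsymbol v\|^2$. Thus

$$\Gamma_t\ge\rho-\lambda\sqrt s\|\boldsymbol v\|\ge0.03\sqrt m\,\|\bar{\boldsymbol x}_U\|.$$

For an upper bound, compare the exact minimizer $\boldsymbol x^t$ with $\bar{\boldsymbol x}_{S\cap S^t}$. By (A2) and (6),

$$\Gamma_t\le\big(M\|\bar{\boldsymbol x}_U\|^2+2\nu\|\bar{\boldsymbol x}_U\|\big)^{1/2}\le1.05\sqrt M\,\|\bar{\boldsymbol x}_U\|.$$

So $\ln\Gamma_t-\ln\|\bar{\boldsymbol x}_U\|$ lies in a fixed interval of length $\ln(35\sqrt\kappa)$.

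Order the nonzero entries of $\bar{\boldsymbol x}$ by decreasing magnitude. If $i=\min U$, then $\|\bar{\boldsymbol x}_U\|$ belongs to

$$I_i=\Big[\,|\bar x_i|,\ \Big(\sum_{j\ge i}\bar x_j^2\Big)^{1/2}\Big].$$

Every $R\in\bigcup_iI_i$ satisfies

$$\sum_{j\in S:\ |\bar x_j|\le R}\frac{\bar x_j^2}{R^2}\ge1.$$

The integral of the left side over $(0,\infty)$ against $dR/R$ is $|S|/2$. Hence $\bigcup_iI_i$ has logarithmic length at most $s/2$.

It follows that all values $\ln\Gamma_t$ lie in at most $s$ intervals of total length at most $s/2+s\ln(35\sqrt\kappa)$. By Proposition 2, $\ln\Gamma_t$ drops by at least $1/(5\Lambda)$ at each step. Therefore

$$n\le s+5\Lambda s\Big(\frac12+\ln(35\sqrt\kappa)\Big)=\mathcal O(s\kappa\log(2\kappa)).\qquad\blacksquare$$

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 5

Take $d=s+2k$, and let $W$ be the complement of $S$. Since $\Phi$ is even in $x_j$,

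$$\nabla_jF(\boldsymbol x)=\frac{\partial\Phi}{\partial u}(f(\boldsymbol x),\boldsymbol x)\,\nabla_jf(\boldsymbol x)\qquad\text{whenever }x_j=0.$$

Thus (HTP2) ranks the zero coordinates of $\boldsymbol x$ by $|\nabla_jf(\boldsymbol x)|$. Moreover, every iterate satisfies $f(\boldsymbol x^t)\le f(\boldsymbol 0)$, because

$$\Phi(f(\boldsymbol x^t),\boldsymbol 0)\le F(\boldsymbol x^t)\le F(\boldsymbol 0)=\Phi(f(\boldsymbol 0),\boldsymbol 0).$$

We construct losses with the following property.

$(P)$ If $\boldsymbol x$ is supported on a set $T\subset W$ of size $k$ and $f(\boldsymbol x)\le f(\boldsymbol 0)$, then $|\nabla_if(\boldsymbol x)|>|\nabla_jf(\boldsymbol x)|$ for all $i\in W\setminus T$ and $j\in S$.

Under $(P)$, the $k$ indices of $W\setminus T$ outrank every index of $S$. Induction from $\boldsymbol x^0=\boldsymbol 0$ then gives $S^t\subset W$ for all $t\ge1$.

**Part (a).** Choose $c>1$ with $c^2k<\kappa s$. For $B>0$, let

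$$f(\boldsymbol x)=\frac m2\sum_{j\in S}\Big(x_j-\frac Bm\Big)^2+\frac M2\sum_{i\in W}\Big(x_i-\frac{cB}M\Big)^2,\qquad\bar{\boldsymbol x}=\frac Bm\boldsymbol 1_S.$$

The two gradient magnitudes in $(P)$ are $cB$ and $B$, so $(P)$ holds. For any $T\subset W$ of size $k$,

$$\min_{\operatorname{supp}(\boldsymbol z)\subset T}f(\boldsymbol z)-f(\bar{\boldsymbol x})=\frac{B^2(\kappa s-c^2k)}{2M}.$$

This exceeds $\epsilon$ for large $B$.

**Part (b).** Since $2+4k/s<\kappa$, we can choose $0<c<s/(2k)$ with $2+s/(kc^2)\le\kappa$. Put

$$\boldsymbol q=\boldsymbol 1_S+c\boldsymbol 1_W,\qquad Q=\|\boldsymbol q\|^2=s+2kc^2,\qquad\boldsymbol A=\sqrt M\big(\boldsymbol I-\boldsymbol q\boldsymbol q^\top/Q\big).$$

Let $\bar{\boldsymbol x}=\boldsymbol 1_S$ and $f(\boldsymbol x)=\frac12\|\boldsymbol A(\boldsymbol x-\bar{\boldsymbol x})\|^2$. Assumption (A2) is immediate. Since $c<1$, every $(k+s)$-sparse unit vector $\boldsymbol z$ satisfies $\langle\boldsymbol q,\boldsymbol z\rangle^2\le s+kc^2$. Hence $\|\boldsymbol A\boldsymbol z\|^2\ge Mkc^2/Q\ge m$, which is (A1).

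Take $\boldsymbol x$ as in $(P)$, and set $u=-\langle\boldsymbol q,\boldsymbol x\rangle$. The inequality $f(\boldsymbol x)\le f(\boldsymbol 0)$ reads

$$Q\|\boldsymbol x\|^2\le2su+u^2.$$

Cauchy–Schwarz gives $u^2\le kc^2\|\boldsymbol x\|^2$. Since $Q-kc^2\ge s$, these two inequalities imply $u^2\le2kc^2u$. Thus $0\le u\le2kc^2$, and $\zeta=(s+u)/Q$ lies in $[s/Q,1]$.

Now $-\nabla f(\boldsymbol x)=M(\bar{\boldsymbol x}-\boldsymbol x-\zeta\boldsymbol q)$. For $j\in S$ and $i\in W\setminus T$,

$$|\nabla_jf(\boldsymbol x)|=M(1-\zeta)\le\frac{2kc^2M}{Q}<\frac{csM}{Q}\le Mc\zeta=|\nabla_if(\boldsymbol x)|.$$

This proves $(P)$. $\blacksquare$

### C.2. Proof of Theorem 6

Let $\alpha=(M+m)/2$ and $\beta=(M-m)/2$. We specify $\bar{\boldsymbol x}$ and a positive definite matrix $\boldsymbol H$, and take $f(\boldsymbol x)=\frac12\|\boldsymbol H^{1/2}(\boldsymbol x-\bar{\boldsymbol x})\|^2$.

Since $r'(0)=0$, a set $T$ of size $k$ is a fixed support if every minimizer $\boldsymbol x$ of $F$ on $T$ satisfies

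$$\min_{i\in T}|x_i|>\eta\max_{j\notin T}|\nabla_jf(\boldsymbol x)|.\tag{13}$$

**Case 1: $r$ is Lipschitz.** Take $d=s+k$, and let $T$ be the complement of $S$. Set

$$\boldsymbol H=\alpha\boldsymbol I+\frac{\beta}{\sqrt{sk}}\big(\boldsymbol 1_S\boldsymbol 1_T^\top+\boldsymbol 1_T\boldsymbol 1_S^\top\big),\qquad\bar{\boldsymbol x}=B\boldsymbol 1_S.$$

The eigenvalues of $\boldsymbol H$ are $m$, $\alpha$ and $M$. A minimizer on $T$ satisfies $\alpha x_i+r'(x_i)=\beta B\sqrt{s/k}$ for $i\in T$. Since $r'$ is bounded, as $B\to\infty$,

$$x_i=\frac{\beta B}{\alpha}\sqrt{\frac sk}+\mathcal O(1)\quad(i\in T),\qquad\nabla_jf(\boldsymbol x)=-\frac{mMB}{\alpha}+\mathcal O(1)\quad(j\in S).$$

The assumption on $k$ says that $\beta\sqrt{s/k}>m$. Since $\eta\le1/M$, (13) holds for large $B$.

**Case 2: $r$ is convex and not Lipschitz.** Then $r'\ge0$ on $[0,\infty)$, and $r'(B)\to\infty$ as $B\to\infty$. Let $S=\{1,\dots,s\}$, let $W$ consist of $k-1$ further indices, and put $T=\{1\}\cup W$.

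Write $C=2\alpha+r'(2)>0$. For $B\ge2$, let $z>0$ solve

$$\alpha z-\frac{2(k-1)C}{z}=r'(B).$$

A solution exists because the left side increases from $-\infty$ to $\infty$. It satisfies $z\ge r'(B)/\alpha$, so $z\to\infty$ as $B\to\infty$. Set

$$\boldsymbol H=\alpha\boldsymbol I+\frac Cz\big(\boldsymbol 1_{\{1\}}\boldsymbol 1_W^\top+\boldsymbol 1_W\boldsymbol 1_{\{1\}}^\top\big),\qquad\bar x_1=B+z,\qquad\bar x_2=\dots=\bar x_s=1.$$

For large $B$, the spectrum of $\boldsymbol H$ lies in $[m,M]$.

Consider $\boldsymbol x=B\boldsymbol 1_{\{1\}}+2\cdot\boldsymbol 1_W$. The definition of $C$ gives $\nabla_WF(\boldsymbol x)=\boldsymbol 0$, and the equation for $z$ gives $\nabla_1F(\boldsymbol x)=0$. By strict convexity, $\boldsymbol x$ is the unique minimizer on $T$. Its entries on $T$ are at least $2$, while $\eta|\nabla_jf(\boldsymbol x)|=\eta\alpha\le1$ for $j\notin T$. Hence (13) holds, and $T\cap S=\{1\}$. $\blacksquare$
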